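# A SHORT PROOF OF EXISTENCE AND LINEAR CONVERGENCE FOR STRONGLY PSEUDOMONOTONE KY FAN INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Anh and Tuan on the modified projection method in a real Hilbert space. The bifunction is $\gamma$-strongly pseudomonotone, Lipschitz-type continuous with constants $c_1>0$ and $0<c_2<\gamma$, and convex and lower semicontinuous in its second variable. The stepsizes lie in $[a,1/(2c_1)]$ with $a>0$. A single inequality gives uniqueness of the solution, linear convergence and the error estimates. The same inequality gives existence, which the theorem asserts but its original proof assumes. No fixed point theorem, KKM lemma or subdifferential calculus is used.

2020 Mathematics Subject Classification: 65K15, 47J20, 90C33.

Keywords and phrases: Ky Fan inequalities, projection method, strong pseudomonotonicity, existence of solutions.

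## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The Ky Fan inequality is the problem

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C. \tag{1.1}$$

Its solution set is written $Sol(f,C)$. The choice $f(x,y)=\langle F(x),y-x\rangle$, with $F:C\to\mathcal H$, gives the variational inequality $VI(F,C)$. In that case the iteration

$$x^0\in C,\qquad x^{k+1}=\operatorname{argmin}\Big\{\lambda_k f(x^k,y)+\tfrac12\|y-x^k\|^2:\ y\in C\Big\} \tag{1.2}$$

is the projection method $x^{k+1}=Pr_C(x^k-\lambda_kF(x^k))$.

Mastroeni [7] and Muu and Quoc [9] studied (1.2) for strongly monotone bifunctions. Khanh and Vuong [6] obtained linear convergence for Lipschitz strongly pseudomonotone variational inequalities that have a solution. The theorem of Anh and Tuan [1, Theorem 2.3] covers strongly pseudomonotone Lipschitz-type bifunctions. It states that (1.1) has exactly one solution and that (1.2), with suitable parameters, converges to it linearly.

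The proof in [1] derives the rate from the Moreau-Rockafellar theorem and a normal cone computation. Hieu [5, Lemma 3.4 and Remark 3.4] obtains the same estimate, in an inertial version, from the strong convexity of the subproblem. Both arguments start from a solution. Its existence is not proved in [1], and in [5] it is quoted under the further assumption that $f(\cdot,y)$ is hemicontinuous.

Existence is normally treated by a separate theory, based on coercivity, weak compactness, the KKM lemma and some semicontinuity in the first variable. See Muu and Quy [10] for strongly pseudomonotone problems, and Després and Pischke [3, Section 3] for a recent account of this approach in the strongly quasiconvex setting. Granas and Lassonde [4] gave an elementary treatment of the KKM principle for convex sets. This leads us to ask: *can the inequality that gives the rate also produce the solution, so that no separate existence theory is needed?*

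We show that it can. The inequality holds at every point $z$ with $f(z,x^{k+1})\ge0$, whether or not $z$ is a solution. Applied at a center of finitely many iterates, it shows that $\{x^k\}$ is a Cauchy sequence. Applied once more, it identifies the limit.

The individual tools are known. The computation in part (a) of the proof condenses those of [1, 5, 9]. The center in part (c) is chosen by the minimax device of Schoenberg's proof of Kirszbraun's theorem [11]. The last display of part (d) is a variant of Minty's argument [8]. Our contribution is to use these tools along the iterates, so that the whole theorem follows from (a).

Section 2 contains the definitions, the algorithm, the theorem and its proof. Section 3 gives two examples concerning the hypotheses.

## 2. Modified Projection Method

We use one standard fact (see [2, Chapter 12]). If $g:C\to\mathbb R$ is convex and lower semicontinuous and $x\in\mathcal H$, then $h=g+\frac12\|\cdot-x\|^2$ has a unique minimizer $y$ on $C$. For $z\in C$ and $0<t<1$,

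$$h(y)\le h((1-t)y+tz)\le(1-t)h(y)+th(z)-\tfrac12t(1-t)\|y-z\|^2 .$$

Subtracting $h(y)$, dividing by $t$ and letting $t\to0$ gives the familiar inequality

$$h(y)+\tfrac12\|y-z\|^2\le h(z),\quad\forall z\in C. \tag{2.1}$$

**Definition 2.1.** Let $\gamma,c_1,c_2>0$. The bifunction $f$ is called

(i) *$\gamma$-strongly pseudomonotone* if, for all $x,y\in C$,

$$f(x,y)\ge0\ \Rightarrow\ f(y,x)\le-\gamma\|x-y\|^2;$$

(ii) *Lipschitz-type continuous* with constants $c_1,c_2$ if, for all $x,y,z\in C$,

$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

Condition (i) is the standard definition and the one used in the proof in [1]. The premise "$f(x,y)\le0$" in [1, Definition 2.1(iii)] is a misprint; see Example 3.2.

**Algorithm 2.2** (Anh and Tuan [1]). Fix a tolerance $\varepsilon>0$ and parameters with

$$c_2<\gamma,\qquad 0<a\le\lambda_k\le\frac1{2c_1},\qquad \delta=\frac1{\sqrt{1+2a(\gamma-c_2)}}\in(0,1). \tag{2.2}$$

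Step 0. Take any $x^0\in C$ and put $k=0$.

Step 1. Compute $x^{k+1}$ by (1.2).

Step 2. Return $x^{k+1}$ if $\|x^k-x^{k+1}\|<\varepsilon(1-\delta)/\delta$. If not, increase $k$ by one and repeat Step 1.

Below, $\{x^k\}$ is the infinite sequence obtained by ignoring the stopping test.

**Theorem 2.3.** *Suppose that $f$ is $\gamma$-strongly pseudomonotone and Lipschitz-type continuous with constants $c_1,c_2$, that $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for every $x\in C$, and that* (2.2) *holds. Then* (1.1) *has exactly one solution $x^*$, and*

$$[1+2\lambda_k(\gamma-c_2)]\,\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2,\quad\forall k\ge0. \tag{2.3}$$

*The sequence $\{x^k\}$ converges strongly to $x^*$, and for all $k\ge0$,*

$$\|x^{k+1}-x^*\|\le\delta^{k+1}\|x^0-x^*\|\le\frac{\delta^{k+1}}{1-\delta}\min\{\|x^0-x^*\|,\|x^0-x^1\|\}, \tag{2.4}$$

$$\|x^{k+1}-x^*\|\le\delta\|x^k-x^*\|\le\frac{\delta}{1-\delta}\|x^k-x^{k+1}\|. \tag{2.5}$$

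This contains [1, Theorem 2.3], where $\lambda_k\le b<1/(2c_1)$ and $f(x,\cdot)$ is convex and subdifferentiable on $C$. Indeed, a function is lower semicontinuous wherever it has a subgradient.

**Proof.** (a) *The basic inequality.* Write $x=x^k$, $y=x^{k+1}$, $\lambda=\lambda_k$, and let $z\in C$ satisfy $f(z,y)\ge0$. Then

$$\begin{aligned}
\|y-z\|^2+\|x-y\|^2-\|x-z\|^2&\le2\lambda\,[f(x,z)-f(x,y)]\\
&\le2\lambda\,[f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2]\\
&\le\|x-y\|^2-2\lambda(\gamma-c_2)\|y-z\|^2 .
\end{aligned}$$

The first line is (2.1) for $g=\lambda f(x,\cdot)$, and the second is the Lipschitz-type condition. The third uses strong pseudomonotonicity and $2\lambda c_1\le1$. Thus $[1+2\lambda(\gamma-c_2)]\|y-z\|^2\le\|x-z\|^2$. In particular, for all $z\in C$ and $k\ge0$,

$$f(z,x^{k+1})\ge0\ \Rightarrow\ \|x^{k+1}-z\|\le\delta\|x^k-z\|. \tag{2.6}$$

(b) *Uniqueness and the estimates.* If $x^*$ is any solution, then (a) applies to $z=x^*$ for every $k$. This gives (2.3) and $\|x^{k+1}-x^*\|\le\delta\|x^k-x^*\|$. The triangle inequality then yields $(1-\delta)\|x^k-x^*\|\le\|x^k-x^{k+1}\|$, and (2.4) and (2.5) follow. Every solution is therefore the limit of $\{x^k\}$, so there is at most one. Only existence remains.

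(c) *The sequence converges.* Put

$$R=\frac{\|x^0-x^1\|}{1-\delta},\qquad e_k(z)=\|x^k-z\|-R\delta^k .$$

The triangle inequality gives $e_0\le e_1$. Fix $n\ge1$, and let $z$ minimize $\varphi=\max_{1\le k\le n}e_k$ on the compact set $\operatorname{conv}\{x^1,\dots,x^n\}\subset C$. Let $J$ be the set of $j\in\{1,\dots,n\}$ with $e_j(z)=\varphi(z)$.

The point $z$ lies in $\operatorname{conv}\{x^j:j\in J\}$. Otherwise its projection $p$ onto that set would be strictly closer than $z$ to each $x^j$ with $j\in J$, and a small move from $z$ towards $p$ would decrease $\varphi$.

Since $f(z,\cdot)$ is convex and $f(z,z)=0$, it follows that $f(z,x^j)\ge0$ for some $j\in J$. By (2.6), and by $e_0\le e_1$ in case $j=1$,

$$\varphi(z)=e_j(z)\le\delta\,e_{j-1}(z)\le\delta\,\varphi(z).$$

Hence $\varphi(z)\le0$, and so $\|x^k-x^n\|\le R(\delta^k+\delta^n)$ for $1\le k\le n$. As $n$ was arbitrary, $\{x^k\}$ is a Cauchy sequence. Let $x^*\in C$ be its limit.

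(d) *The limit is a solution.* First, $f(z,x^*)\le0$ for all $z\in C$. Indeed, if $f(z,x^*)>0$, then $f(z,x^{k+1})>0$ for large $k$ by lower semicontinuity. Passing to the limit in (2.6) gives $z=x^*$, contrary to $f(x^*,x^*)=0$.

Now let $y\in C$ and $0<t\le\frac12$. Put $u=x^*+2t(y-x^*)$ and $m=\frac12(x^*+u)$. Then

$$\begin{aligned}
0=2f(m,m)&\le f(m,x^*)+f(m,u)\\
&\le2f(m,x^*)+f(x^*,u)+(c_1+4c_2)t^2\|y-x^*\|^2\\
&\le2t\,f(x^*,y)+(c_1+4c_2)t^2\|y-x^*\|^2 .
\end{aligned}$$

The first line is convexity, and the second is the Lipschitz-type condition at $(m,x^*,u)$. The third uses $f(m,x^*)\le0$ and the convexity of $f(x^*,\cdot)$. Dividing by $t$ and letting $t\to0$ gives $f(x^*,y)\ge0$. $\square$

By (2.4) and (2.5), Algorithm 2.2 stops after finitely many steps at a point within distance $\varepsilon$ of $x^*$. We also recover the result of [6] and [1, Corollary 2.4] for variational inequalities, without assuming that a solution exists.

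**Corollary 2.4.** *Let $F:C\to\mathcal H$ be Lipschitz continuous with constant $L>0$, and let $f(x,y)=\langle F(x),y-x\rangle$ be $\gamma$-strongly pseudomonotone. If $0<a\le\lambda_k\le b<2\gamma/L^2$, then $VI(F,C)$ has exactly one solution $x^*$. For any $x^0\in C$, the iterates $x^{k+1}=Pr_C(x^k-\lambda_kF(x^k))$ satisfy* (2.4) *and* (2.5) *with $\delta=[1+a(2\gamma-bL^2)]^{-1/2}$.*

**Proof.** For $x,y,z\in C$,

$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle\le\frac1{2b}\|x-y\|^2+\frac{bL^2}2\|y-z\|^2 .$$

Apply Theorem 2.3 with $c_1=1/(2b)$ and $c_2=bL^2/2<\gamma$. $\square$

## 3. Illustrative Examples

The first example shows that, under the hypotheses of [1], the iteration map need not be continuous and $f(\cdot,y)$ need not be upper semicontinuous. Parts (c) and (d) therefore cannot be replaced by applying the contraction principle to that map, or by quoting an existence theorem that assumes such semicontinuity.

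**Example 3.1.** Let $C=\mathcal H=\mathbb R$. Put $\theta(x)=\frac18$ for rational $x$ and $\theta(x)=0$ otherwise, and define

$$f(x,y)=x(y-x)+\theta(x)(y-x)^2 .$$

Each $f(x,\cdot)$ is convex and differentiable. Since $f(x,y)+f(y,x)\le-\frac34(x-y)^2$, we may take $\gamma=\frac34$. Moreover,

$$\begin{aligned}
f(x,z)-f(x,y)-f(y,z)&=(1-2\theta(x))(x-y)(z-y)+(\theta(x)-\theta(y))(z-y)^2\\
&\le(x-y)^2+\tfrac38(y-z)^2 ,
\end{aligned}$$

so we may take $c_1=1$ and $c_2=\frac38<\gamma$. Theorem 2.3 applies with $\lambda_k=\frac14$, and $x^*=0$.

The iteration sends $x$ to $\frac{13}{17}x$ if $x$ is rational and to $\frac34x$ otherwise, so it is discontinuous at every $x\ne0$. The function $f(\cdot,y)$ fails to be upper semicontinuous at every irrational $x\neq y$.

The second example shows that the sign in [1, Definition 2.1(iii)] has to be corrected.

**Example 3.2.** Let $C=\mathcal H=\mathbb R$ and $f(x,y)=|x-y|$. This bifunction is convex and subdifferentiable in $y$, and it is Lipschitz-type continuous with any positive constants. The implication "$f(x,y)\le0\Rightarrow f(y,x)\le-\gamma|x-y|^2$" holds for every $\gamma>0$, because its premise forces $x=y$. Yet every real number solves (1.1), so uniqueness fails under the definition as printed.
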